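# Worst-Case Overshoot in Complex-Frequency Synchronization: The Exact Growth Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Häberle, and Dörfler analyze networks of complex droop-controlled converters through a fast linear system and a linearly approximated slow system, and they prove asymptotic results for both. We determine how far these results can be strengthened to transient bounds at every converter. Consider $N$ converters with identical gains on a static network whose branch impedance angles lie within $\beta<\pi/2$ of the controller's rotation angle. Around synchronous states with phase spread at most $\delta$ and amplitude ratios at most two, where $\beta+2\delta<\pi/2$, the worst-case overshoot of the fast system is $N^{\sin^2(\beta/2+\delta)}$, up to factors of order $\ln^2N$. For the slow system it is $N^{\sin^2(\beta/2)}$ in the same sense, for every choice of gains and filter constant. Radial feeders attain both exponents. For $\beta>0$ and identical setpoints, the second exponent also determines how small a disturbance must be to keep the complex-angle differences of the nonlinear system small, provided that voltage regulation is unfiltered or sufficiently weak.

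**Index Terms:** Complex droop control, complex frequency, grid-forming control, overshoot, performance limits.

## I. Introduction

Protection devices act on local measurements. A converter trips when its own frequency or voltage leaves a prescribed band, even if the network would synchronize a moment later. A stability guarantee therefore needs to be accompanied by a bound on the *largest excursion at any single converter*.

For linearized first-order droop control with fixed amplitudes, such a bound is immediate. The frequencies follow a consensus protocol with positive weights, so they never leave their initial range. This argument is lost when phase and amplitude are coupled.

Complex frequency [2] describes this coupling by combining the rates of change of phase and of logarithmic amplitude. He, Häberle, and Dörfler [1] used it to recast dispatchable virtual oscillator control (dVOC) [3], [4] as complex droop control. They split the dynamics into two linear systems and proved synchronization of the first and stability of the second, allowing non-uniform $r/\ell$ ratios and drooped operating points. With non-uniform ratios, no rotation angle matches all lines, and the consensus weights are necessarily complex.

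Later work gives nonlinear [5] and decentralized [6], [7] stability conditions. Transient performance has been studied through a conservation law for complex-frequency recovery [8] and through damping ratios and decay rates [9]. To our knowledge, the dependence of the peak excursion on the number $N$ of converters has not been determined. The quadratic Lyapunov function for the slow system in [1] bounds the overshoot by $\sqrt N$, which leaves open whether a bound independent of $N$ exists.

In this paper, we show that the worst case lies in between and find its exponent. Let $\beta$ be the impedance-angle mismatch and $\delta$ the phase spread of the operating point. For the fast system, with $\beta+2\delta<\pi/2$ and amplitude ratios at most two, the exponent is $\sin^2(\beta/2+\delta)$. For the slow system it is $\sin^2(\beta/2)$ for all gains. We extend the latter exponent to the nonlinear system with identical setpoints and unfiltered or weak voltage regulation.

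Two ingredients come from semigroup theory. Lemma 1 is the two-point inequality behind the theorem of Liskevich and Perelmuter [10], [11]; see [12], [13] for complex coefficients. The special case $\phi=\mathbf 1$ of Theorem 1(i) follows directly from it. Our feeder is modeled on the exponential horns known from the optimality of that theorem [14], [15]. The contributions here are the matching bounds at finite $N$, the role of the phase spread, the estimate that is uniform over the filtered voltage loop, and the nonlinear threshold. All proofs are self-contained.

*Notation:* We write $j$ for the imaginary unit, $\mathbf 1$ for the all-ones vector, and $\|\cdot\|_p$ for the $\ell^p$ norm over nodes and its induced norm. Complex spaces carry the real inner product $\langle a,b\rangle=\Re(b^{\mathsf H}a)$. We set
$$\kappa(\Theta):=\sin^2(\Theta/2).$$
Throughout, $N\ge3$. The positive constants $c,C$ depend at most on $\beta$ and $\delta$ and may change between occurrences.

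## II. System Description and Problem Statement

*1) Power Network:* As in [1], the reduced network is static and connected, and its shunts are absorbed into the setpoints. Its admittance matrix $Y$ is a complex symmetric Laplacian. With the rotation angle $\varphi$, put $T:=e^{j\varphi}Y$, so that
$$(Tx)_k=\sum_{l\ne k} g_{kl}(x_k-x_l),\qquad g_{kl}=g_{lk}.$$
A branch with impedance angle $\psi_{kl}$ has $\arg g_{kl}=\varphi-\psi_{kl}$.

**Condition 1** (Mismatch). Every branch satisfies $|\arg g_{kl}|\le\beta$, where $0\le\beta<\pi/2$.

Then $G:=\Re T$ is a Laplacian with positive weights, and its second smallest eigenvalue $\lambda_2(G)$ is positive.

*2) Complex Droop Control:* Write the voltages as $v_k=e^{\vartheta_k}$, so that $\dot\vartheta_k$ is the complex frequency. The closed loop of [1] is
$$
\begin{aligned}
\dot\vartheta_k&=j\omega_0+\eta e^{j\varphi}\varsigma_k^\star+\eta\sum_{l\ne k} g_{kl}\big(e^{\vartheta_l-\vartheta_k}-1\big)+\eta\alpha(u_k^\star-u_{f,k}),\\
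\tau\dot u_{f,k}&=\Re\vartheta_k-u_{f,k}.
\end{aligned}\tag{1}
$$
Here $\varsigma_k^\star$ is the conjugate normalized power setpoint, $u_k^\star$ is the logarithmic voltage setpoint, and $\eta,\alpha>0$ are gains. The value $\tau=0$ denotes the unfiltered controller $u_f=\Re\vartheta$.

*3) Two Linear Systems:* Freezing $u_f$ and absorbing the regulation term into a setpoint $\varsigma^*$ gives the *fast system*
$$\dot v=Av,\qquad A=j\omega_0I+\eta\big(e^{j\varphi}\operatorname{diag}(\varsigma^*)-T\big).\tag{2}$$
By [1, Thm. 1], it synchronizes from almost every initial state under a *spectral condition*: the dominant eigenvalue is simple, its eigenvector has no zero entry, and all other eigenvalues have negative real part. A *parametric condition* [1, Thm. 2] instead constrains the synchronous state and bounds $\max_k\Re(e^{j\varphi}\varsigma_k^*)$ by a positive multiple of $\lambda_2(G)$.

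Linearizing the exponential in (1) gives the *slow system*
$$\dot\vartheta=j\omega_0\mathbf 1+\eta e^{j\varphi}\varsigma^\star-\eta T\vartheta+\eta\alpha(u^\star-u_f),\qquad \tau\dot u_f=\Re\vartheta-u_f.\tag{3}$$
It converges to a synchronous steady state for all gains [1, Thm. 3].

*4) Transient Problem Statement:* Suppose that every converter is disturbed by at most a given amount. We ask by what factor the response of one converter can exceed this amount, in the worst case over networks with $N$ converters.

## III. System Reformulation

### A. Overshoot of the Fast System

A synchronous state of (2) is a solution $e^{\lambda t}\phi$, where $A\phi=\lambda\phi$ and all $\phi_k\neq0$.

**Condition 2** (Operating point). For all $k,l$, we have $|\arg(\phi_k/\phi_l)|\le\delta$ and $|\phi_k/\phi_l|\le2$.

The amplitude bound is implied by the parametric condition of [1]. Identical setpoints admit $\phi=\mathbf 1$.

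Substituting $v_k=e^{\lambda t}\phi_kx_k$ in (2) and using $A\phi=\lambda\phi$ gives
$$\dot x=-\eta Kx,\qquad K:=M^{-1}\tilde T,\qquad M:=\operatorname{diag}(\phi_k^2),\tag{4}$$
where $\tilde T$ is the Laplacian with weights $g_{kl}\phi_k\phi_l$.

**Definition 1.** The overshoot of the fast system is $\Omega:=\sup_{t\ge0}\|e^{-tK}\|_\infty$.

**Proposition 1.** Suppose that $\Omega<\infty$.

(i) If $|v_k(0)/\phi_k-1|<1/\Omega$ for all $k$, then no voltage of (2) ever vanishes. No larger radius has this property.

(ii) Starting from the synchronous state, a step $\varepsilon d$ in $\eta e^{j\varphi}\varsigma^*$ produces the complex frequencies $\lambda+\varepsilon(e^{-\eta tK}d)_k+O(\varepsilon^2)$ at each fixed $t$.

*Proof.* Since $K\mathbf 1=0$, we have $x(t)=\mathbf 1+e^{-\eta tK}(x(0)-\mathbf 1)$. Within the radius $1/\Omega$, every entry of the last term has modulus below one. Within any larger radius, some entry can be made equal to $-1$, by complex linearity. This proves (i). For (ii), differentiate $\dot x=-\eta Kx+\varepsilon\operatorname{diag}(d)x$, $x(0)=\mathbf 1$, with respect to $\varepsilon$. ∎

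### B. Overshoot of the Slow System

Let (3) be in a steady state with frequency $\omega_s$, and change the power setpoints by $\tilde\varsigma$ at $t=0$. The complex-frequency deviation $x:=\dot\vartheta-j\omega_s\mathbf 1$ and $w:=\dot u_f$ satisfy
$$\dot x=-\eta Tx-\eta\alpha w,\qquad \tau\dot w=\Re x-w,\qquad x(0)=\eta e^{j\varphi}\tilde\varsigma,\quad w(0)=0.\tag{5}$$

**Definition 2.** The overshoot $\Omega^{\rm dc}$ of the slow system is the supremum of $\|x(t)\|_\infty/\|x(0)\|_\infty$ over $t\ge0$ and $x(0)\neq0$.

Thus $\Omega^{\rm dc}$ compares the peak deviation with the value $\eta\|\tilde\varsigma\|_\infty$ suggested by the droop slope.

## IV. Transient Analysis and Results

The proofs of the three theorems are deferred to the Appendix.

### A. Overshoot During Complex-Frequency Synchronization

**Theorem 1.** Let $\beta,\delta\ge0$ and $\Theta:=\beta+2\delta<\pi/2$.

(i) Under Conditions 1 and 2, $\lambda$ is the simple dominant eigenvalue of $A$, and
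$$\Omega\le C\,N^{\kappa(\Theta)}\ln^2N.$$
If $\phi=\mathbf 1$, then $\Omega\le N^{\kappa(\beta)}$.

(ii) For every $N$, there are a radial network and setpoints satisfying both conditions, with $\lambda=j\omega_0$ and $|\phi_k|=1$, such that
$$\Omega\ge c\,N^{\kappa(\Theta)}/\ln^2N.$$
All lines have the same impedance angle, which may be chosen as $\varphi-\beta$ or as $\varphi+\beta$. For $\delta=0$, the setpoints are zero.

All these examples satisfy the spectral condition of [1]. For $\delta=0$, they also satisfy its parametric condition, and scaling the admittances makes the margin arbitrarily large without changing $\Omega$. Hence, when $\beta>0$, *no requirement on algebraic connectivity yields an overshoot bound independent of $N$*. For $\delta>0$, the examples use large setpoints, and we do not claim the parametric condition.

### B. Overshoot During Voltage Stabilization

The filtered voltage loop acts on real parts only, and it is lightly damped when $\eta\alpha\tau$ is large. It nevertheless leaves the exponent unchanged.

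**Theorem 2.** Let $0\le\beta<\pi/2$, and let $\eta,\alpha,\tau>0$ be arbitrary.

(i) Under Condition 1,
$$\Omega^{\rm dc}\le C\,N^{\kappa(\beta)}\ln^2N.$$
Moreover, for every converter $k$ and every $\nu>0$, the solution of (5) satisfies
$$\Big(2\nu\int_0^\infty e^{-2\nu t}|x_k(t)|^2\,dt\Big)^{1/2}\le N^{\kappa(\beta)}\|x(0)\|_\infty.\tag{6}$$

(ii) For every $N$, some radial network satisfying Condition 1 has
$$\Omega^{\rm dc}\ge c\,N^{\kappa(\beta)}/\ln^2N.$$
The angular frequency alone attains this bound, and $\lambda_2(G)/\alpha$ may be taken arbitrarily large.

Inequality (6) bounds the root-mean-square deviation over an exponential window of any length, with constant one.

The two theorems also quantify what the linear power-flow approximation omits. For $\beta=0$, the slow system has overshoot at most $C\ln^2N$ at every operating point. The fast system keeps the exact power flow, and its worst-case exponent is $\sin^2\delta$ for every fixed $0<\delta<\pi/4$.

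### C. Persistence of Small Complex-Angle Differences

The passage from (1) to (3) presumes that the spread
$$\Delta(t):=\max_{k,l}|\vartheta_k(t)-\vartheta_l(t)|$$
is small. The next theorem determines, up to logarithmic factors, which initial spreads guarantee this.

**Theorem 3.** Let $0<\beta<\pi/2$. Consider (1) with identical setpoints at all converters and, if $\tau>0$, equal initial filter states.

(i) Assume Condition 1 and either $\tau=0$ or $\alpha\le c\,\lambda_2(G)/\ln N$. If $\Delta(0)\le c\,N^{-\kappa(\beta)}/\ln N$, then
$$\Delta(t)\le5N^{\kappa(\beta)}\Delta(0)\quad\text{for all }t\ge0,\qquad \Delta(t)\to0.$$

(ii) Let $N$ be sufficiently large in terms of $\beta$. For all $\eta,\alpha>0$, $\tau\ge0$, and $R>0$, there is a radial network satisfying Condition 1 and the gain restriction in (i) with the following property. From some initial state with
$$\Delta(0)\le C\,N^{-\kappa(\beta)}\ln^2N,$$
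the ratio of two voltage amplitudes exceeds $R$ at some time.

## V. Case Studies

*1) The Extremal Feeder:* For an integer $L\ge2$, put $n=L^2$ and $r_i=Le^{i/L}$. The feeder $\mathcal F_L$ has a converter at every node and is built as follows.

- The trunk has nodes $0,\dots,n$. The line between $i$ and $i+1$ has admittance modulus $L^2r_i$.
- Trunk node $i<n$ carries $h_i=\lceil r_i\rceil$ spurs, and node $n$ carries $h_n=\lceil L^2e^L\rceil$ spurs.
- Each spur is one line of admittance modulus $L$ leading to one converter.

Since $\sum_{i<n}r_i\le L^2e^L$, the feeder has at most $3L^2e^L$ nodes.

Informally, a disturbance travels toward the thin end of the feeder as a damped wave. In the coordinate $i/L$, its profile approximately solves $x''+x'=se^{-j\Theta}x$. At $s=-\frac j2\sin\Theta$, the characteristic roots are $(-1\pm e^{-j\Theta})/2$, whose real parts are at most $-\kappa(\Theta)$. The wave therefore gains a factor of about $e^{\kappa(\Theta)L}$. Lemma 2 makes this precise.

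*2) Choice of the Rotation Angle:* The feeder also identifies the best common rotation angle for a given range of line types.

**Corollary 1.** Consider the fast system with zero setpoints, $\phi=\mathbf 1$, and branch impedance angles in $[\psi_1,\psi_2]\subseteq[0,\pi/2]$. Put $b=(\psi_2-\psi_1)/2$.

(i) The midpoint $\varphi=(\psi_1+\psi_2)/2$ guarantees $\Omega\le N^{\kappa(b)}$.

(ii) There is a radial network on which every $\varphi\in[0,\pi/2]$ gives $\Omega\ge cN^{\kappa(b)}/\ln^2N$.

(iii) Suppose instead that each converter uses its own rotation angle, equal to the impedance angle of an adjacent line. Then some radial network has $\Omega\ge cN^{\kappa(2b)}/\ln^2N$.

Here $c$ is absolute. For small $b$, matching each controller to a local line thus makes the worst-case exponent about four times larger.

*3) Numerical Values:* For arbitrary resistive-inductive branches and $\varphi=\pi/4$, the exponent is $\sin^2(\pi/8)\approx0.146$. With $N=1000$, the factor in (6) is about $2.75$, compared with $\sqrt N\approx31.6$. A phase spread of $10^\circ$ raises the exponent of the fast system to about $0.289$.

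The feeder bounds are asymptotic, and their logarithmic factors dominate at moderate $N$. Tensorization, used for the heat equation in [13], gives an example without such factors. Take a hypercube of identical lines with mismatch $\pi/4$ and $\phi=\mathbf 1$. Then $e^{-tT}$ is a Kronecker power of a $2\times2$ matrix whose $\infty$-norm is $(|1+\zeta|+|1-\zeta|)/2$, where $\zeta=e^{-r(1+j)}$ and $r$ is proportional to $t$. At $r=0.65$ this norm exceeds $1.0573>2^{0.08}$. Hence $N^{0.08}\le\Omega\le N^{0.147}$ on these networks.

## VI. Conclusion

The asymptotic guarantees for the two linear systems of [1] can be strengthened to bounds at every converter, at the price of a power of $N$. We have found this power exactly, for the fast system when $\beta+2\delta<\pi/2$ and amplitude ratios are at most two, and for the slow system at all gains. It depends on the impedance-angle mismatch and, for the fast system, on the phase spread. The precise logarithmic factors remain open. So does the nonlinear upper bound for unequal setpoints or strong filtered regulation.

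## Appendix

We rescale time so that $\eta=1$, and we write $\tau$ for $\eta\tau$. A linear map $E$ *turns by at most* $\Psi$ if $\langle E\xi,\xi\rangle\ge\cos\Psi\,|E\xi||\xi|$ for all $\xi$. By the triangle inequality for angles, these bounds add under composition.

**Lemma 1** (cf. [10], [11]). Let $H$ be a real inner product space, $0<\Psi\le\pi/2$, $p=1/\kappa(\Psi)\ge2$, and $J(a)=|a|^{p-2}a$.

(a) For $a\ne b$, the angle between $a-b$ and $J(a)-J(b)$ is at most $\pi/2-\Psi$.

(b) Let $(\mathcal Ex)_k=\sum_lE_{kl}(x_k-x_l)$, where each $E_{kl}=E_{lk}$ turns by at most $\Psi$. Then $\sum_k\langle(\mathcal Ex)_k,J(x_k)\rangle\ge0$.

(c) If also $Z_kx_k+(\mathcal Ex)_k=f_k$ and $\langle Z_k\xi,\xi\rangle\ge\gamma|\xi|^2$ for all $k$ and $\xi$, then $\gamma\|x\|_p\le\|f\|_p$.

*Proof.* The derivative of $J$ at $x$ is symmetric and lies between $|x|^{p-2}I$ and $(p-1)|x|^{p-2}I$. Integrating from $b$ to $a$ gives $J(a)-J(b)=S(a-b)$, where $\rho I\preceq S\preceq(p-1)\rho I$ for some $\rho>0$. Hence $\|S-\frac p2\rho I\|\le(\frac p2-1)\rho$. So $S$ turns by at most $\arcsin(1-2/p)=\pi/2-\Psi$, which proves (a).

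The sum in (b) equals $\sum_{k<l}\langle E_{kl}(x_k-x_l),J(x_k)-J(x_l)\rangle$, and each term is nonnegative by (a). For (c), pair the equation with $J(x_k)$, sum over $k$, and use (b) and Hölder's inequality. ∎

For $\Theta<\pi/2$, we will use the parameters
$$m=\frac{\pi/2-\Theta}{\ln N},\qquad \Psi=\Theta+m,\qquad p=\frac1{\kappa(\Psi)}.\tag{7}$$
Since $\kappa'\le1/2$, they satisfy
$$\|x\|_\infty\le\|x\|_p\le N^{1/p}\|x\|_\infty\le e^{\pi/4}N^{\kappa(\Theta)}\|x\|_\infty.\tag{8}$$

**Lemma 2.** Let $0\le\Theta\le\pi/2$. Let a network contain $\mathcal F_L$, joined to the remaining nodes only at trunk node $n$. Let $K=M^{-1}\tilde T$, where $\tilde T$ is a complex symmetric Laplacian on this network and $M$ is diagonal with $|M_k|=1$. Assume that, on $\mathcal F_L$:

- $M_k$ has a common value $\mu$ at the spur ends;
- the spurs have a common weight $g$ with $|g|=L$;
- the trunk weights are $\mu e^{\pm j\Theta}L^2r_i$, with a common sign.

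Then $\sup_{t\ge0}\|e^{-tK}\|_\infty\ge c\,e^{\kappa(\Theta)L}/L$, with $c$ absolute.

*Proof.* All constants in this proof are absolute, and $\kappa=\kappa(\Theta)$. After dividing $M$ and $\tilde T$ by $\mu$ and conjugating if necessary, we have $\mu=1$ and the sign $+$. Put
$$s=\frac1L-\frac j2\sin\Theta,\qquad q=\frac1{1+s/g}=1+O(1/L).$$
We construct $x$ with $x_0=1$ such that $f:=(sI+K)x$ is small.

Set $y_{-1}=0$ and, for $0\le i<n$,
$$y_i=e^{-1/L}y_{i-1}+\frac sL\,\frac{M_i+qh_i}{r_i}\,x_i,\qquad x_{i+1}=x_i+\frac{e^{-j\Theta}}L\,y_i.\tag{9}$$
Give the spur ends at node $i<n$ the value $qx_i$. Then $f=0$ there, and each spur contributes $g(1-q)x_i=sqx_i$ to $(\tilde Tx)_i$.

The trunk flow is $F_i:=e^{j\Theta}L^2r_i(x_{i+1}-x_i)=Lr_iy_i$. With $F_{-1}=0$, (9) gives
$$F_i-F_{i-1}=s(M_i+qh_i)x_i.$$
This says that $f=0$ at each trunk node $i<n$.

Since $(M_i+qh_i)/r_i=1+O(1/L)$, recursion (9) has the form
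$$\binom{x_{i+1}}{y_i}=\Big(I+\frac BL+O(L^{-2})\Big)\binom{x_i}{y_{i-1}},\qquad B=\begin{pmatrix}0&e^{-j\Theta}\\-\frac j2\sin\Theta&-1\end{pmatrix}.$$
The eigenvalues of $B$ are $\xi_\pm=(-1\pm e^{-j\Theta})/2$, and $\Re\xi_\pm\le-\kappa$. The matrix of eigenvectors $(1,e^{j\Theta}\xi_\pm)^{\mathsf T}$ has bounded entries and determinant of modulus one, so its condition number is bounded. In this basis, each step has norm at most $1-\kappa/L+C/L^2$. After $n=L^2$ steps,
$$|x_n|+|y_{n-1}|\le Ce^{-\kappa L}.\tag{10}$$

Give the spur ends at node $n$ the value $x_*=x_n+F_{n-1}/(gh_n)$, and give all nodes outside the feeder the value $x_n$. Then $f=sx_n$ at node $n$ and outside the feeder, while $f=sx_*+F_{n-1}/h_n$ at these spur ends. Because $|F_{n-1}|\le h_n|y_{n-1}|$, (10) yields $\|f\|_\infty\le Ce^{-\kappa L}$.

If the supremum in the statement is finite, then $x=\int_0^\infty e^{-st}e^{-tK}f\,dt$. As $\Re s=1/L$,
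$$1=|x_0|\le CLe^{-\kappa L}\sup_{t\ge0}\|e^{-tK}\|_\infty.\qquad∎$$

For $N\ge178$, choose the largest $L\ge2$ with $6L^2e^L\le N$. One or two copies of $\mathcal F_L$ then fit into $N$ nodes, and we attach any remaining nodes to node $n$ by single lines. We have $L\le\ln N$ and $e^L\ge cN/\ln^2N$. Since $\kappa(\Theta)\le1/2$, Lemma 2 gives
$$\sup_{t\ge0}\|e^{-tK}\|_\infty\ge cN^{\kappa(\Theta)}/\ln^2N.\tag{11}$$
For $N<178$, (11) holds on every network after decreasing $c$, because the supremum is at least one.

### Proof of Theorem 1

(i) Normalize $\phi$ so that $1\le|\phi_k|\le2$ and $|\arg\phi_k|\le\delta/2$. Then $1\le|M_k|\le4$ and $|\arg M_k|\le\delta$, and the weights of $\tilde T$ have arguments of modulus at most $\beta+\delta$. Use the parameters (7).

For $\Re s>0$, choose $|\epsilon|\le\delta+m$ with $|\arg(e^{j\epsilon}s)|\le\pi/2-\delta-m$. The equation $(sI+K)x=f$ is equivalent to
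$$e^{j\epsilon}sMx+e^{j\epsilon}\tilde Tx=e^{j\epsilon}Mf.$$
Its branch weights turn by at most $\beta+2\delta+m=\Psi$. Its diagonal coefficients $e^{j\epsilon}sM_k$ have real part at least $|s|\sin m$. By Lemma 1(c), $sI+K$ is invertible and
$$\|(sI+K)^{-1}\|_p\le\frac4{|s|\sin m}.$$

Laplace inversion along $s=1/t+j\omega$ gives
$$te^{-tK}=\frac1{2\pi}\int_{\mathbb R}e^{st}(sI+K)^{-2}\,d\omega.$$
Since $\int|s|^{-2}d\omega=\pi t$, we obtain $\|e^{-tK}\|_p\le8e/\sin^2m$. Together with (8), this is the first bound.

If $Kx=\xi x$ with $x\neq0$, then
$$\xi\sum_kM_k|x_k|^2=\sum_{k<l}g_{kl}\phi_k\phi_l|x_k-x_l|^2.$$
So either $x$ is constant and $\xi=0$, or $\xi\ne0$ and $|\arg\xi|\le\Theta$. Boundedness of $e^{-tK}$ excludes a nontrivial Jordan block at zero. As $A$ is similar to $\lambda I-K$, the eigenvalue $\lambda$ is simple and dominant.

If $\phi=\mathbf 1$, then $K=T$. Lemma 1(b) with $\Psi=\beta$ shows that $\|x\|_p$ is nonincreasing along (4), so $\Omega\le N^{\kappa(\beta)}$. For $\beta=0$, let $\Psi\downarrow0$.

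(ii) On the padded feeder, let every $g_{kl}$ have argument $\beta$. Put $\phi_k=e^{j\delta/2}$ on the trunk and $\phi_k=e^{-j\delta/2}$ elsewhere. Define the setpoints by $e^{j\varphi}\varsigma_k^*=(T\phi)_k/\phi_k$, so that $A\phi=j\omega_0\phi$.

In (4), the spur ends have $M_k=\mu=e^{-j\delta}$, and the trunk weights have phase $e^{j(\beta+\delta)}=\mu e^{j\Theta}$. Hence (11) applies. Conjugating $T$ and $\phi$ gives the other impedance angle. For $N<178$, use a path with the same line angle and $\phi=\mathbf 1$. ∎

### Proof of Theorem 2

(i) Along (5),
$$\tfrac12\tfrac{d}{dt}\big(|x_k|^2+\alpha\tau w_k^2\big)=-\langle(Tx)_k,x_k\rangle-\alpha w_k^2.\tag{12}$$
Summing over $k$ shows that solutions are bounded.

*The bound (6).* Let $H=L^2([0,\infty),e^{-2\nu t}dt;\mathbb C)$ and $X_k=\|x_k\|_H$. Integrating (12) against $e^{-2\nu t}$ gives
$$\nu X_k^2+\langle(Tx)_k,x_k\rangle_H\le\tfrac12|x_k(0)|^2.$$
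Take $\Psi=\beta$, or let $\Psi\downarrow0$ if $\beta=0$. Multiply by $X_k^{p-2}$, sum over $k$, and apply Lemma 1(b) in $H$. Hölder's inequality then gives $2\nu\|X\|_p^2\le\|x(0)\|_p^2$, which implies (6).

*A resolvent with two parameters.* Now use (7) with $\Theta=\beta$. Identify $x_k$ with $(\Re x_k,\Im x_k)\in\mathbb R^2\subset\mathbb C^2$. Then $T$ becomes an operator $\mathcal T$ whose branch maps are $|g_{kl}|$ times the real rotation through $\arg g_{kl}$. These maps turn vectors of $\mathbb C^2$ by at most $\beta$.

The Laplace transform of $x$ is $P(s)x(0)$, where
$$P(s)=\Phi(z(s),s),\qquad z(s)=s+\frac{\alpha}{\tau s+1},\qquad \Phi(z_1,z_2)=\big(I_N\otimes\operatorname{diag}(z_1,z_2)+\mathcal T\big)^{-1}.$$

Let $z_1,z_2\neq0$ satisfy $|\arg z_i|\le\pi/2+m/2$. Choose $|\epsilon_i|\le m$ with $|\arg(e^{j\epsilon_i}z_i)|\le\pi/2-m/2$, and multiply each nodal equation by $\operatorname{diag}(e^{j\epsilon_1},e^{j\epsilon_2})$. This matrix turns by at most $m$, so the new branch maps turn by at most $\Psi$. With $\sigma=\sin(m/2)$, Lemma 1(c) shows that the inverse exists and
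$$\|\Phi(z_1,z_2)\|_p\le\frac1{\sigma\min(|z_1|,|z_2|)}.$$

If $\Re z_1,\Re z_2>0$, the disc of radius $\sigma|z_i|/2$ about $z_i$ stays in this sector. Cauchy's estimate gives
$$\|\partial_i\Phi\|_p\le\frac{4}{\sigma^2|z_i|\min(|z_1|,|z_2|)}.$$
Since $\Re z(s)>0$ whenever $\Re s>0$, it follows that
$$\|P'(s)\|_p\le\frac4{\sigma^2}\Big(\frac1{|z|}+\frac1{|s|}\Big)\Big(\frac{|z'|}{|z|}+\frac1{|s|}\Big).\tag{13}$$

*Uniformity in the gains.* Let $a,b$ be the roots of $\tau s^2+s+\alpha$. They have negative real parts, and $z=(s-a)(s-b)/(s-a-b)$. Hence
$$\frac{|z'|}{|z|}\le\frac1{|s-a|}+\frac1{|s-b|}+\frac1{|s-a-b|}.$$

For each $s$ with $\Re s>0$, the roots can be labeled so that $|s-a|\ge|b|$. For real roots take $|a|\ge|b|$, and for conjugate roots take $\Im a\,\Im s\le0$. The identity $\frac1z=\frac1{s-b}\big(1-\frac b{s-a}\big)$ then gives
$$\frac1{|z|}\le\frac2{|s-a|}+\frac2{|s-b|}.$$

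On the line $s=1/t+j\omega$, each function $1/|s-s_0|$ with $\Re s_0\le0$ has $L^2$ norm at most $\sqrt{\pi t}$. The two brackets in (13) therefore have norms at most $5\sqrt{\pi t}$ and $4\sqrt{\pi t}$. Applying the Cauchy–Schwarz inequality to
$$tx(t)=-\frac1{2\pi}\int_{\mathbb R} e^{st}P'(s)x(0)\,d\omega$$
yields $\|x(t)\|_p\le40e\,\sigma^{-2}\|x(0)\|_p$. With (8), this proves the bound on $\Omega^{\rm dc}$.

(ii) Take the network of Theorem 1(ii) with $\delta=0$. By complex linearity, there are $t_1$, $k$, and $x(0)$ with $\|x(0)\|_\infty=1$ and $\Im(e^{-t_1T}x(0))_k\ge\Omega/2$.

Multiply all admittances by $\Lambda$. In the time variable $\Lambda t$, the coefficients of (5) converge to those of $\dot x=-Tx$, $\dot w=0$ as $\Lambda\to\infty$. Hence $\Im x_k(t_1/\Lambda)\ge\Omega/3$ for all sufficiently large $\Lambda$. ∎

### Proof of Theorem 3

(i) Use (7) with $\Theta=\beta$, and define
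$$D=\min_{\zeta\in\mathbb C}\|\vartheta-\zeta\mathbf 1\|_p,\qquad W=\min_{\zeta\in\mathbb R}\|u_f-\zeta\mathbf 1\|_p.$$
Let $x_k=\vartheta_k-\zeta$ for the unique minimizer in $D$. Optimality gives $\sum_kJ(x_k)=0$, and differentiating the minimum gives
$$D^{p-1}\dot D=\sum_k\langle\dot\vartheta_k,J(x_k)\rangle\qquad(D>0).\tag{14}$$
Terms of (1) that are common to all nodes drop out of this sum.

*The network term.* Suppose that $D\le\frac14\sin m$. For $a,b\in\mathbb C$, put $d=a-b$ and $\rho=|a|^{p-2}+|b|^{p-2}$. Then
$$\langle d,J(a)-J(b)\rangle=\tfrac12\rho|d|^2+\tfrac12\big(|a|^{p-2}-|b|^{p-2}\big)\big(|a|^2-|b|^2\big)\ge\tfrac12\rho|d|^2.\tag{15}$$

Consider a branch with weight $g$ and end values $a=x_k$, $b=x_l$. Here $|a|,|b|\le D$, so $|d|\le1$ and $|e^{\pm d}-1\mp d|\le|d|^2$. By Lemma 1(a), the angle between $gd$ and $J(a)-J(b)$ is at most $\pi/2-m$. Using (15), the branch contributes to (14) at most
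$$-\langle gd,J(a)-J(b)\rangle+|g||d|^2\rho D\le-\tfrac14\sin m\,|g|\,\rho\,|d|^2.$$

The map $Q(a)=|a|^{p/2-1}a$ satisfies
$$2^{-p}|d|^p\le|Q(a)-Q(b)|^2\le\tfrac{p^2}4\rho|d|^2.$$
The right inequality follows from the derivative of $Q$. The left follows from (15) with $p/2+1$ in place of $p$, together with $\max(|a|,|b|)\ge|d|/2$.

Since $Q$ is onto, the mean of the $Q(x_k)$ equals $Q(\zeta')$ for some $\zeta'$. As $|g_{kl}|\ge\Re g_{kl}$,
$$\sum_{k<l}|g_{kl}||Q(x_k)-Q(x_l)|^2\ge\lambda_2(G)\sum_k|Q(x_k)-Q(\zeta')|^2\ge2^{-p}\lambda_2(G)D^p.$$
The network therefore contributes at most $-\gamma D^p$ to (14), where
$$\gamma=\frac{\lambda_2(G)\sin m}{p^22^p}\ge\frac{c\,\lambda_2(G)}{\ln N}.$$
The last inequality uses $p\le1/\kappa(\beta)$.

*The regulation term.* If $\tau=0$, this term contributes $-\alpha\sum_k|x_k|^{p-2}(\Re x_k)^2\le0$. Hence $\dot D\le-\gamma D$.

If $\tau>0$, Hölder's inequality and the triangle inequality give, in the sense of upper right derivatives,
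$$\dot D\le-\gamma D+\alpha W,\qquad \tau\dot W\le D-W.$$
The first inequality also holds at $D=0$, where the network term vanishes. Choose the constant in the gain restriction so that $\alpha\le\gamma/2$. Then $V=D+\frac34\gamma\tau W$ satisfies $\dot V\le-\frac\gamma4(D+W)$ and $V(0)=D(0)$.

In both cases, $D(0)<\frac14\sin m$ implies that $D(t)\le D(0)$, so the estimates remain valid. The network term of (1) stays bounded, so the solution is global, and $D(t)\to0$. Finally, $\Delta\le2D$, while (8) gives $D\le e^{\pi/4}N^{\kappa(\beta)}\Delta$. As $2e^{\pi/4}<5$, (i) follows.

(ii) Take the network of Theorem 1(ii) with $\delta=0$, and let $N$ be so large that $\Omega\ge4$. By Proposition 1(i), there is $\xi$ with $\|\xi\|_\infty\le2/\Omega$ such that an entry of $x(t)=e^{-tT}(\mathbf 1+\xi)$ vanishes. Let $t_0$ be the first time at which this happens.

The mean of $x$ is constant and has modulus at least $1/2$. Some amplitude ratio therefore exceeds $R$ at a time $t_1<t_0$. On $[0,t_1]$, the continuous logarithm $\vartheta=\ln x$ solves
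$$\dot\vartheta_k=\sum_{l\ne k}g_{kl}\big(e^{\vartheta_l-\vartheta_k}-1\big),\tag{16}$$
and $\Delta(0)\le4\|\xi\|_\infty\le CN^{-\kappa(\beta)}\ln^2N$.

Multiply all admittances by $\Lambda$. In the time variable $\Lambda t$, system (1) is a smooth $O(1/\Lambda)$ perturbation of (16), with constant filter states in the limit if $\tau>0$. By continuous dependence on $[0,t_1]$, the amplitude ratio still exceeds $R$ for large $\Lambda$. The gain restriction also holds for large $\Lambda$. ∎

### Proof of Corollary 1

Part (i) is Theorem 1(i). Parts (ii) and (iii) are trivial for $N<178$, so let $N\ge178$.

For (ii), take one feeder with impedance angle $\psi_1$ and one with angle $\psi_2$, and join their nodes $n$ by a line. For every $\varphi\in[0,\pi/2]$, one of the two has mismatch $\Theta\in[b,\pi/2]$. Apply (11) to it with $M=I$.

For (iii), the dynamics are $\dot x=-M^{-1}Yx$ with $M_k=e^{-j\varphi_k}$. Give the spurs the angle $\psi_1$ and the trunk the angle $\psi_2$. A spur end has only one adjacent line, so $\mu=e^{-j\psi_1}$. The trunk weights have phase $e^{-j\psi_2}=\mu e^{-2jb}$, and (11) applies with $\Theta=2b$. ∎
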